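# Mean-based algorithms: The optimal rate under bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\gamma_t$-mean-based algorithm gives probability at most $\gamma_t$ to any action whose average reward trails the best by more than $\gamma_t$. For adversarial rewards and bandit feedback, Durmann and Kleber ruled out rates in $o(t^{-1/2})$ and achieved $O((\log t/t)^{1/4})$.

We close this gap. With $k$ actions, the rate $c\,(\log t/t)^{1/3}$ is achievable if and only if $c\ge c_k$, where $c_2=1/2$ and $c_k=4^{-1/3}$ for all $k\ge3$. We also find the second-order term: the rate $c_k((\log t+b\log\log t)/t)^{1/3}$ is achievable for $b>-5/2$ and impossible for $b<-5/2$.

For arbitrary monotone rates, with separate sequences for the reward threshold and the probability, we give an explicit index that decides achievability except at one critical value. We also determine the optimal dependence on $k$ and the optimal constant for a known horizon.

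## 1 Introduction

An online learner repeatedly chooses one of $k$ actions and collects its reward. It is mean-based if it seldom chooses actions that have done badly so far. One sequence $\gamma_t$ quantifies both "seldom" and "badly". This paper determines how fast $\gamma_t$ can decay when the learner sees only the rewards it collects.

### 1.1 Why does the rate matter?

**Convergence.** Several convergence theorems for learning in games assume only that the players are mean-based [4, 6]. The rate is then the only quantitative information about a player that the analysis can use.

**Exploration.** The rate prescribes how accurately the learner must compare actions. It also caps how often the learner may sample the inferior ones. The optimal rate is where these two demands meet.

Durmann and Kleber [5] placed the optimal exponent between $1/4$ and $1/2$ and left its value open. They also suggested separating the two roles of $\gamma_t$. This leads to three questions.

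1. *What is the optimal rate under bandit feedback?*
2. *Which pairs of a reward threshold and a probability bound are achievable?*
3. *How do the number of actions and a known horizon affect the answer?*

### 1.2 Contributions of this paper

1. We raise the lower bound of [5, Theorem 1] from order $t^{-1/2}$ to order $(\log t/t)^{1/3}$. Our bound has the exact leading constant and the exact $\log\log t$ correction (Theorem 1).
2. We give matching algorithms. A no-regret variant of Exp3 attains every constant above $c_k$. A greedy algorithm with adaptive exploration attains the second-order term (Propositions 1 and 2).
3. We prove a sharp criterion for general pairs of rates, assuming no regularity beyond monotonicity (Theorem 2).
4. We find the optimal order uniformly in $k$ and $t$ (Theorem 3), and the optimal constant for a known horizon (Proposition 4).

### 1.3 Related work

#### 1.3.1 Online learning

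Exp3 and the use of random rewards in adversarial lower bounds go back to Auer et al. [2]. Subtracting $1/2$ before importance weighting is a known way to reduce variance; see Zimmert and Seldin [13].

The closest techniques come from Abbasi-Yadkori et al. [1], who study identification of the best action in hindsight. They analyze importance-weighted estimates with Bernstein's inequality. Their lower bounds use actions that look poor early and catch up later. We use both ideas. In their problem, sampling before the final recommendation is unconstrained, whereas here every round is constrained.

Our second-order lower bound averages over a location parameter. This idea comes from Stein and Wald's work on sequential confidence intervals [12].

#### 1.3.2 Mean-based algorithms

Braverman et al. [3] defined the class for a known horizon and showed that it contains a version of Exp3. Time-dependent rates appear in [8, 4, 6]. The best previous bounds we know are those of Durmann and Kleber [5]. They exclude $o(t^{-1/2})$ and achieve $O(k(\log t/t)^{1/4})$.

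Their lower bound changes the rewards of an action while that action is dominated, and ours starts from the same idea. They make a large change in a short window, which the learner may never sample. We spread a small random change over almost the entire history.

#### 1.3.3 Convergence in games

Fiegel et al. [9] prove that uncoupled bandit learners in zero-sum games cannot converge in $L^p$ faster than $t^{-1/(2+p)}$, for $p\le2$. Convergence limits exploration there too. Their result concerns equilibrium play and does not address mean-based rates.

## 2 Preliminaries

### 2.1 Setting and notation

We use the model of [5]. There are $k\ge2$ actions. An *environment* is a sequence of vectors $x_t\in[0,1]^k$, fixed in advance. An algorithm maps its observations $o_t=(a_1,x_1(a_1),\dots,a_t,x_t(a_t))$ to a distribution $p_{t+1}$, from which $a_{t+1}$ is drawn. We write
$$\sigma_t(a)=\sum_{s=1}^t x_s(a),\qquad m=\min\{k-1,2\},\qquad c_k=(m/8)^{1/3}.$$
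Logarithms are natural. In asymptotic statements, $k$ is fixed.

### 2.2 Definition of mean-based algorithms

**Definition 1.** Action $a$ is *$\eta$-dominated at time $t$* if $\sigma_t(a')-\sigma_t(a)>\eta t$ for some $a'$. An algorithm is *$(\eta,\epsilon)$-mean-based at time $t$* if, in every environment, each such action satisfies $\mathbb P(a_{t+1}=a)\le\epsilon$.

A *rate* is a positive nonincreasing sequence tending to zero. A pair of rates $(\eta_t,\epsilon_t)$ is *valid* if some bandit algorithm is $(\eta_t,\epsilon_t)$-mean-based at every sufficiently large time $t$. A single rate $\gamma_t$ is valid if $(\gamma_t,\gamma_t)$ is.

As in [5], the probability is over all of the algorithm's randomness, and finitely many initial rounds are disregarded. Increasing $\eta$ or $\epsilon$ weakens the condition.

For a pair of rates, define
$$L_t=\log\frac1{\epsilon_t},\qquad S_t=\sum_{s=1}^t\frac1{\epsilon_s},\qquad \Phi_t=\frac{m\,L_t\,S_t}{2\eta_t^2t^2}.$$
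Monotonicity gives $S_{2t}\ge t/\epsilon_t$, and hence
$$\Phi_{2t}\ge\frac{mL_t}{8t\eta_t^2\epsilon_t}.\tag{1}$$

### 2.3 The critical rates

For $b\in\mathbb R$ and large $t$, let
$$\gamma_t^{(b)}=c_k\left(\frac{\log t+b\log\log t}{t}\right)^{1/3}.$$
We extend it by a constant to small $t$.

Take $\eta_t=\epsilon_t=\gamma_t=\gamma_t^{(b)}$ and $\ell=\log t$. The derivative of $t/\gamma_t$ is $(4/3+O(1/\ell))/\gamma_t$, so $S_t=\frac{3t}{4\gamma_t}(1+O(1/\ell))$. Consequently,
$$z_t^2:=\frac{4\gamma_t^2t^2}{mS_t}=\frac23(\ell+b\log\ell)+O(1),\qquad \frac{e^{-z_t^2/2}}{z_t}=\Theta\!\left(\gamma_t\,\ell^{-(2b+5)/6}\right).\tag{2}$$
The number $z_t$ measures the threshold $\gamma_tt$ in standard deviations of the estimates defined next.

## 3 Mean-based algorithms with bandit feedback

Both of our algorithms use the centered estimates
$$\hat x_t(a)=\frac{x_t(a)-1/2}{p_t(a)}\,\mathbf 1[a_t=a],\qquad \hat\sigma_t(a)=\sum_{s=1}^t\hat x_s(a).$$
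The proofs for this section are in Appendix A.

### 3.1 Centered Exp3

Given $1/k=q_0\ge q_1\ge\dots>0$, the algorithm plays
$$p_{t+1}(a)=q_t+(1-kq_t)\,w_t(a),\qquad w_t(a)=\frac{\exp(q_t\hat\sigma_t(a))}{\sum_{d}\exp(q_t\hat\sigma_t(d))}.$$

**Proposition 1.**

1. Let $(\eta_t,\epsilon_t)$ be rates with $\limsup\Phi_t<1$, and let $\delta>0$ be small enough. With $q_t=\min\{1/k,(1-\delta)\epsilon_t\}$, the algorithm is $(\eta_t,\epsilon_t)$-mean-based at all large times.
2. Let $\mu_t=\min\{1/k,(\log(et)/t)^{1/3}\}$. With $q_t=\mu_t$, the algorithm is $(3\mu_t,3\mu_t)$-mean-based at every time $t\ge1$.

### 3.2 A greedy algorithm with adaptive exploration

A dominated action is played either to explore or by mistake. Both count against the same allowance $\gamma_t$, and at second order we have to manage how it is shared.

Fix $b>-5/2$, and set $\gamma_t=\gamma_t^{(b)}$ and $\zeta=\min\{1/2,(2b+5)/12\}$. Play uniformly until a time $2^{j_0}$ from which on $\gamma_t\le1/(4k)$ and $(\log t)^{-\zeta}\le1/2$.

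For each later block of times $[2^j,2^{j+1})$, every action receives $B_j=\lceil2^jj^{\zeta-1}\rceil$ tokens, valid only in that block. The *leader* at time $t$ is the first action maximizing $\hat\sigma_t$. Let
$$\hat g_t(a)=\frac{\max_d\hat\sigma_t(d)-\hat\sigma_t(a)}{\gamma_tt}.$$
Each action $a$ other than the leader gets probability
$$p_{t+1}(a)=\gamma_t\cdot\begin{cases}2&\text{if }\hat g_t(a)<0.98,\\ 1-(\log t)^{-\zeta}&\text{if }0.98\le\hat g_t(a)\le1.02\text{ and }a\text{ has a token},\\ 1-1/\log t&\text{otherwise.}\end{cases}$$
In the first case $a$ is *boosted* at time $t$. In the second it is *throttled* and spends a token. The leader gets the remaining probability, which is at least $1/2$.

**Proposition 2.** For $b>-5/2$, this algorithm is $(\gamma_t^{(b)},\gamma_t^{(b)})$-mean-based at all large times.

If an action is seldom near the threshold, throttling leaves room for mistakes and loses little information. If it is often near the threshold, it runs out of tokens. In that case, an estimation error on its way to causing a mistake triggers many boosts, which make the mistake much less likely.

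## 4 Lower bound

Our main result shows that the range of $b$ in Proposition 2 is optimal up to its endpoint.

**Theorem 1.** Let $k\ge2$. The rate $\gamma_t^{(b)}$ is not valid if $b<-5/2$, and it is valid if $b>-5/2$. In particular, $c\,(\log t/t)^{1/3}$ is valid if and only if $c\ge c_k$.

The same construction handles general rates and finite times.

**Theorem 2.** A pair of rates $(\eta_t,\epsilon_t)$ is not valid if $\limsup\Phi_t>1$, and it is valid if $\limsup\Phi_t<1$.

**Theorem 3.** Let $\gamma_t$ be a rate, and suppose an algorithm is $(\gamma_t,\gamma_t)$-mean-based at every time. Then, for every $t\ge1$,
$$\gamma_t\ge\frac1{2000}\min\left\{\frac1k,\left(\frac{\log(et)}t\right)^{1/3}\right\}.$$
The same expression with $3$ in place of $1/2000$ is achievable.

The positive statements are Propositions 1 and 2. To see why the exponent is $1/3$, consider an action that is dominated almost until time $t$. It is sampled about $\gamma_tt$ times. If it then catches up, the learner needs its average reward to accuracy $\gamma_t$ with confidence $1-\gamma_t$. That takes about $\gamma_t^{-2}\log(1/\gamma_t)$ samples.

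The proof of the lower bounds has five steps.

- **Section 4.1** constructs random environments in which $m$ actions stay dominated and then catch up.
- **Section 4.2** derives two inequalities from them.
- **Section 4.3** obtains a finite-time bound and proves Theorem 3.
- **Section 4.4** inserts the critical rates and proves Theorem 1.
- **Section 4.5** treats arbitrary rates and proves Theorem 2.

### 4.1 Adversarial selection of environments

Fix integers $1\le h<n$ and put $T=n+2h$. Consider an algorithm with the following property.

> **(H)** It is $(h/(2s),\beta_s)$-mean-based at each time $s$ with $h\le s<n$, and it is $(\eta,\epsilon)$-mean-based at time $T$.

Define
$$\rho=e^{-h^2/(4n)},\qquad S=\sum_{s=h}^{n-1}\frac1{\beta_s+\rho},\qquad D=\eta T+\sqrt{T\log(1/\epsilon)},$$
$$\theta_{s}=\frac{2D}{mS(\beta_{s-1}+\rho)}\quad(h<s\le n),\qquad \bar\theta=\max_s\theta_s.$$
We assume that
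$$k\epsilon\le1/8,\qquad D\le h/2,\qquad\bar\theta\le1/4.\tag{3}$$

For $|u|\le2$ and $|v|\le1/4$, draw all rewards independently before play, as follows.

| Rounds | Action $1$ | Action $2$, if $m=2$ | Actions $a>m$ |
|---|---|---|---|
| $s\le h$ | $0$ | $0$ | $1$ |
| $h<s\le n$ | $\mathrm{Bernoulli}\big(\frac{1+u\theta_s}2\big)$ | $\mathrm{Bernoulli}\big(\frac{1-u\theta_s}2\big)$ | $\frac12$ |
| $n<s\le T$ | $\frac{m+1}4-\frac{vD}{2h}$ | $\frac34$ | $0$ |

Later rewards are zero. By (3), all rewards lie in $[0,1]$. Let $\mathbb P_{u,v}$ be the joint law of the rewards and the play. Since $\sum_s\theta_s=2D/m$,
$$\mathbb E_{u,v}[\sigma_T(1)-\sigma_T(2)]=(u-v)D.\tag{4}$$
The learner must therefore compare $u$ with $v$, but it sees $v$ only after its last chance to learn about $u$. The law of $o_n$ under $\mathbb P_{0,v}$ does not depend on $v$, and we denote it by $\mathbb P_0$.

The next lemma transfers Definition 1 to random environments.

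**Lemma 1.** Let the rewards be independent, and let the algorithm be $(\eta',\epsilon')$-mean-based at time $s$. If $\mathbb E[\sigma_s(a')-\sigma_s(a)]\ge\eta's+y$ with $y>0$, then
$$\mathbb P(a_{s+1}=a)\le\epsilon'+e^{-y^2/s}.$$

*Proof.* The difference is a sum of $2s$ independent variables, each with a range of length one. By Hoeffding's inequality, $a$ fails to be $\eta'$-dominated with probability at most $e^{-y^2/s}$. Conditionally on any other realization of the rewards, Definition 1 applies. ∎

### 4.2 Inequalities for mean-based algorithms

**Proposition 3.** Assume (H) and (3), and let
$$J=\frac{4D^2}{mS(1-2\bar\theta)}.$$
Then
$$\frac J2+\sqrt J\ \ge\ (1-2k\epsilon)\log\frac1{6\epsilon}.\tag{5}$$
If $J\ge2000$, then also
$$k\epsilon\ \ge\ \frac{e^{-J/2}}{500\sqrt{J\log J}}.\tag{6}$$

*Proof.* **Likelihood ratios.** For $h<s\le n$, let
$$Z_s=\begin{cases}\theta_s(2x_s(1)-1)&\text{if }a_s=1,\\-\theta_s(2x_s(2)-1)&\text{if }a_s=2\text{ and }m=2,\\0&\text{otherwise.}\end{cases}$$
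The density of $(o_T,a_{T+1})$ under $\mathbb P_{u,v}$ with respect to $\mathbb P_{0,v}$ is
$$\Lambda_u=\prod_s(1+uZ_s),$$
because the algorithm's own probabilities cancel. This is a function of $o_n$.

Set $M=\sum_sZ_s$ and $I=\sum_sZ_s^2/(1-2\bar\theta)$. For $|y|<1$ we have $\log(1+y)\ge y-y^2/(2(1-|y|))$. Hence
$$\log\Lambda_u\ge uM-u^2I/2\qquad(|u|\le2).\tag{7}$$

**The information is limited.** Let $u=0$ and $h\le s<n$. At time $s$, action $k$ leads each action $a\le m$ by $h$ in expectation. Lemma 1 with $y=h/2$ gives $\mathbb P_0(a_{s+1}\le m)\le m(\beta_s+\rho)$. Thus
$$\mathbb E_0\sum_sZ_s^2\le m\sum_{s=h}^{n-1}\theta_{s+1}^2(\beta_s+\rho)=\frac{4D^2}{mS}.$$
Under $\mathbb P_0$, given $(o_{s-1},a_s)$, the variable $Z_s$ has a fixed absolute value and a fair sign. Using orthogonality of the $Z_s$ and $\cosh y\le e^{y^2/2}$, we obtain
$$\mathbb E_0I\le J,\qquad\mathbb E_0|M|\le\sqrt J,\qquad\mathbb E_0e^{\lambda M-\lambda^2I/2}\le1\quad(\lambda\in\mathbb R).\tag{8}$$

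**The final action is reliable.** By (4), Lemma 1 and the definition of $D$,
$$\mathbb P_{v+1,v}(a_{T+1}=2)\le2\epsilon,\qquad\mathbb P_{v-1,v}(a_{T+1}=1)\le2\epsilon.$$
Under $\mathbb P_{0,v}$, each action $a\ge3$ trails action $2$ at time $T$ by $h/2\ge D$ in expectation. So it too has probability at most $2\epsilon$.

Let $Y_v=\min\{\Lambda_{v+1},\Lambda_{v-1}\}$ and $G=\{a_{T+1}\le2\}$. The preceding bounds imply
$$\mathbb E_{0,v}[Y_v\mathbf 1_G]\le4\epsilon,\qquad\mathbb P_{0,v}(G^c)\le2(k-2)\epsilon.\tag{9}$$

**Proof of (5).** Take $v=0$, and let $\pi=\mathbb P_{0,0}(G)\ge1-2k\epsilon\ge3/4$. By (7), $Y_0\ge e^{-|M|-I/2}$. Jensen's inequality conditionally on $G$, with (8) and (9), gives
$$4\epsilon\ge\pi\exp\left(-\frac{\sqrt J+J/2}{\pi}\right).$$
Since $\pi/(4\epsilon)\ge1/(6\epsilon)>1$, this yields (5).

**Proof of (6).** We average over $v$ to remove the loss caused by $|M|$. By (9),
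$$\mathbb E_0\min\{Y_v,1\}\le2k\epsilon\qquad(|v|\le1/4).\tag{10}$$
Let
$$K=\max\{I,J\},\qquad\hat u=M/K,\qquad r=2\sqrt{\log J/J}.$$
As $J\ge2000$, we have $1/J\le r\le1/8$. If $\hat u>r$, then $rM-r^2I/2\ge r^2J/2$. Applying (8) with $\lambda=\pm r$, the event $F=\{|\hat u|\le r\}$ therefore satisfies $\mathbb P_0(F^c)\le2/J^2$.

Completing the square in (7) gives
$$\log\Lambda_u\ge-\frac K2(u-\hat u)^2+\frac{u^2}2(K-I).$$
On $F$, every $v$ with $|v-\hat u|\le1/K$ lies in $[-2r,2r]\subseteq[-1/4,1/4]$. For such $v$ and $u=v\pm1$, we have $u^2\ge1/2$ and $|u-\hat u|\le1+1/K$. Thus
$$\min\{Y_v,1\}\ge\exp\left(-2-\frac K2+\frac{K-I}4\right).$$
Integrate (10) over $v\in[-2r,2r]$ and exchange the integral and the expectation. This gives
$$8rk\epsilon\ge\frac{2e^{-2-J/2}}J\,\mathbb E_0[\mathbf 1_F\,\psi(I-J)],\qquad\psi(y)=\begin{cases}e^{-y/4}&y\le0,\\ e^{-y/2}/(1+y/J)&y>0.\end{cases}$$
We have $\psi(y)\ge1-y/4$ for $y\le0$, and $\psi(y)\ge e^{-y}$ for $y>0$. So $\psi(y)\ge(1-y)/4$ everywhere. Since $I\ge0$ and $\mathbb E_0I\le J$,
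$$\mathbb E_0[\mathbf 1_F\,\psi(I-J)]\ge\frac14\left(1-(1+J)\frac2{J^2}\right)\ge\frac18.$$
Hence $k\epsilon\ge e^{-J/2}/(64e^2\sqrt{J\log J})$, and $64e^2<500$. ∎

### 4.3 A finite-time bound

**Lemma 2.** Let $0<\eta\le1/48$ and $0<\epsilon\le1/(2000k)$. If an algorithm is $(\eta,\epsilon)$-mean-based at all times $s\ge t$, then
$$\log(1/\epsilon)\le4000\,t\eta^2\epsilon.$$

*Proof.* Let $L=\log(1/\epsilon)>8$, and suppose the claim fails. Then $h=\lceil L/(4000\eta^2\epsilon)\rceil$ satisfies
$$\max\{t,L/\eta^2\}\le h\le L/(2000\eta^2\epsilon).$$
Property (H) holds with $n=2h$ and $\beta_s=\epsilon$. Moreover,
$$\rho=e^{-h/8}\le\epsilon,\qquad S\ge\frac h{2\epsilon},\qquad D=4\eta h+2\sqrt{hL}\le6\eta h,\qquad\bar\theta=\frac{2D}{mh}\le\frac14.$$
So (3) holds, and $J\le576\eta^2\epsilon h\le0.288L$. The left side of (5) is then less than $L/2$. Its right side is at least $\frac34(L-2)>L/2$, a contradiction. ∎

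*Proof of Theorem 3.* We may assume $\gamma_t\le1/(2000k)$. If $\gamma_t\le(et)^{-1/4}$, Lemma 2 with $\eta=\epsilon=\gamma_t$ gives $\gamma_t^3\ge\log(et)/(16000t)$. Otherwise, $\gamma_t^3>(et)^{1/4}/(et)\ge\log(et)/(4et)$. Either bound suffices. ∎

### 4.4 Evaluation of the bound for the critical rates

*Proof of Theorem 1.* Suppose $\gamma_t=\gamma_t^{(b)}$ is valid. For large $T$, take
$$\ell=\log T,\qquad h=\lceil T/\ell\rceil,\qquad n=T-2h,\qquad\beta_s=\gamma_s,\qquad\eta=\epsilon=\gamma_T.$$
Property (H) holds because $h\to\infty$ and $\gamma_ss\le h/2$ for $h\le s\le T$.

The number $\rho$ decays faster than every power of $T$. The sum $S$ omits $3h$ of the indices in $S_T$, each of which contributes at most $1/\gamma_T$. Therefore
$$S=S_T(1+O(1/\ell)),\qquad D=\gamma_TT(1+O(1/\ell)),\qquad\bar\theta=O(\gamma_T).$$
Thus (3) holds, and $J=z_T^2(1+O(1/\ell))=z_T^2+O(1)$. By (6) and (2),
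$$k\gamma_T=\Omega\left(\gamma_T\,\frac{\ell^{-(2b+5)/6}}{\sqrt{\log\ell}}\right).$$
This forces $b\ge-5/2$.

If $c<c_k$, the rate $c(\log t/t)^{1/3}$ is eventually below $\gamma_t^{(-3)}$, so it is not valid. If $c\ge c_k$, it is at least $\gamma_t^{(0)}$, which is valid by Proposition 2. ∎

### 4.5 Varying the rate

*Proof of Theorem 2.* Let $(\eta_t,\epsilon_t)$ be valid. Lemma 2 gives $L_t\le4000t\eta_t^2\epsilon_t$ for large $t$. In particular, $L_t=o(t\eta_t^2)$, and eventually $\epsilon_t\ge1/t$.

Fix $\delta\in(0,1)$. For large $t$, property (H) holds with
$$h=\lceil\delta t\rceil,\qquad n=t+h,\qquad\beta_s=\epsilon_{\min\{s,t\}},\qquad(\eta,\epsilon)=(\eta_t,\epsilon_t).$$
Here $\rho=o(\epsilon_t)$ and $D=(1+3\delta+o(1))\eta_tt$.

The sum $S$ has $t$ terms, and its $i$-th term is at least $1/(\epsilon_i+\rho)$. So $S\ge(1-o(1))S_t$. Its last $h$ terms equal $1/(\epsilon_t+\rho)$, so $\bar\theta\le2D/(mh)\to0$. Thus (3) holds, and
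$$J\le\big((1+3\delta)^2+o(1)\big)\frac{2L_t}{\Phi_t}.$$
Since $L_t\to\infty$, inequality (5) gives $J\ge(2-o(1))L_t$. Hence $\limsup\Phi_t\le(1+3\delta)^2$. Let $\delta\to0$. ∎

For example, with $\alpha,\beta>0$, the pair $(t^{-\alpha},t^{-\beta})$ has $\Phi_t=\Theta(t^{2\alpha+\beta-1}\log t)$. It is valid exactly when $2\alpha+\beta<1$.

An irregular valid rate can occasionally dip below the critical curve. Theorem 2 determines how far.

**Corollary 1.** Every valid rate satisfies
$$\liminf_{t\to\infty}\ \gamma_t\,(t/\log t)^{1/3}\ge(m/24)^{1/3},$$
and this constant cannot be increased.

*Proof.* Theorem 2 and (1) give $t\gamma_t^3\ge(m/8-o(1))\log(1/\gamma_t)$. Whenever $\gamma_t\le(\log t/t)^{1/3}$, the logarithm is at least $(1/3-o(1))\log t$. This proves the bound.

For sharpness, let $t_j=2^{2^j}$, and set $\gamma_t=c(\log t_j/t_j)^{1/3}$ on $[t_j,t_{j+1})$ for $j\ge1$. On this interval, $S_t\le(t-t_j+o(t_j))/\gamma_{t_j}$. Since $(t-t_j)/t^2\le1/(4t_j)$, we get $\limsup\Phi_t\le m/(24c^3)$. So the rate is valid whenever $c^3>m/24$. ∎

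### 4.6 A known horizon

Braverman et al. [3] use the threshold $\gamma T$ and the probability bound $\gamma$ throughout a known horizon $T$. Let $\gamma^*(T)$ be the infimum of those $\gamma$ for which some algorithm is $(\gamma T/t,\gamma)$-mean-based at all times $t\le T$. This is the non-predictive form of their definition, in the terminology of [5].

**Proposition 4.** As $T\to\infty$, we have $\gamma^*(T)\sim\big(m\log T/(6T)\big)^{1/3}$.

Thus the obstruction does not depend on the horizon being unknown. The proof is in Appendix A.2.

## 5 Mean-based algorithms and regret

Let $R_T(a)=\mathbb E\sum_{t\le T}(x_t(a)-x_t(a_t))$. The usual exponential-weights analysis, given in Appendix A.4, shows that centered Exp3 satisfies
$$R_T(a)\le\frac{\log k}{q_T}+\frac{5k}4\sum_{t=0}^{T-1}q_t.\tag{11}$$
In the first part of Proposition 1 we have $q_t\to0$, and (1) implies $tq_t\to\infty$. The regret is then sublinear. Consequently, Theorem 2 remains true if we require the algorithm to be no-regret.

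## 6 Conclusion

The optimal mean-based rate under adversarial bandit feedback is $c_k(\log t/t)^{1/3}$ to first order. To second order, $\log t$ is replaced by $\log t-\frac52\log\log t$. The constant changes between two and three actions because a third action can keep both eventual contenders dominated at once.

We have not decided the endpoint $b=-5/2$, or the general case $\limsup\Phi_t=1$. Theorem 1 shows that the latter contains both valid and invalid rates.

## References

1. Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018. Revised version: arXiv:2604.14860.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. Gambling in a rigged casino: The adversarial multi-armed bandit problem. FOCS, 1995.
3. M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
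4. X. Deng, X. Hu, T. Lin, and W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. WWW, 2022.
5. J. Durmann and A. Kleber. Mean-based algorithms: A lower bound and regret. arXiv:2606.04931, 2026.
6. J. Durmann, M. Oberlechner, and M. Bichler. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. *Manufacturing & Service Operations Management*, 2026.
7. X. Fan, I. Grama, and Q. Liu. Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Processes and their Applications* 123, 2013.
8. Z. Feng, G. Guruganesh, C. Liaw, A. Mehta, and A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. arXiv:2009.06136.
9. C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087.
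10. D. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
11. I. Grama and E. Haeusler. Large deviations for martingales via Cramér's method. *Stochastic Processes and their Applications* 85, 2000.
12. C. Stein and A. Wald. Sequential confidence intervals for the mean of a normal distribution with known variance. *Annals of Mathematical Statistics* 18, 1947.
13. J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR* 22, 2021.

## A Additional proofs

### A.1 Martingale bounds

Let $N$ be a martingale with $N_0=0$, increments bounded in absolute value by $\kappa$, and predictable quadratic variation $\langle N\rangle$. Freedman's inequality [10] states that, for $y,V>0$,
$$\mathbb P\big(\exists s\le t:\ N_s\ge y,\ \langle N\rangle_s\le V\big)\le\exp\left(-\frac{y^2}{2V+2\kappa y}\right).\tag{12}$$

Proposition 2 also needs a Cramér-type bound ([7, Theorem 2.1]; see also [11]). Let $Q$ be the standard normal tail. There is an absolute constant $C$ such that, if $\langle N\rangle_t=1$ almost surely, $\kappa\le1/2$ and $0\le y\le1/(2\kappa)$, then
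$$\mathbb P(N_t>y)\le Q(y)\,e^{Cy^3\kappa}\big(1+C(1+y)\kappa\log(1/\kappa)\big).\tag{13}$$
If only $\langle N\rangle_t\le1$, then (13) holds with an extra factor $2$. To see this, append $\lceil\kappa^{-2}\rceil$ increments with independent fair signs, of a common size that brings the quadratic variation to one. Their sum is nonnegative with conditional probability at least $1/2$.

For either algorithm, the errors
$$e_t(a)=\hat\sigma_t(a)-\sigma_t(a)+t/2$$
are martingales. At most one coordinate of $\hat x_{s+1}$ is nonzero. Hence, for coefficients $\lambda_s(d)$ determined by $o_s$,
$$\operatorname{Var}\Big(\sum_d\lambda_s(d)\big(e_{s+1}(d)-e_s(d)\big)\,\Big|\,o_s\Big)\le\frac14\sum_d\frac{\lambda_s(d)^2}{p_{s+1}(d)}.\tag{14}$$

### A.2 Mean-based rates of centered Exp3

**Lemma 3.** If $a$ is $\eta$-dominated at time $t$ and $0<\delta<1$, centered Exp3 satisfies
$$\mathbb P(a_{t+1}=a)\le q_t+e^{-\delta q_t\eta t}+\exp\left(-\frac{(1-\delta)^2\eta^2t^2}{\frac m2\sum_{s=1}^t q_s^{-1}+t+2\eta t/q_t}\right).$$

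*Proof.* Let $a'$ dominate $a$, and put $W_s=e_s(a)-e_s(a')$. Up to time $t$, its increments are bounded by $1/(2q_t)+1\le1/q_t$. By (14), the $s$-th increment has conditional variance at most $(m/q_s+2)/4$. For $k=2$, this uses that one of the two actions has probability at least $1/2$.

By (12), the last term of the claim bounds $\mathbb P(W_t\ge(1-\delta)\eta t)$. Outside that event, $\hat\sigma_t(a)-\hat\sigma_t(a')<-\delta\eta t$, so $w_t(a)\le e^{-\delta q_t\eta t}$. ∎

*Proof of Proposition 1.* For the first part, choose $\delta$ with $\limsup\Phi_t<(1-\delta)^4$. Apply Lemma 3 with $\eta=\eta_t$. By (1), we have $L_t\le8t\eta_t^2\epsilon_t$ for large $t$. Hence $q_t\eta_tt/L_t\to\infty$, and the second term is $o(\epsilon_t)$.

For large $t$, the denominator in the third term, multiplied by $L_t/(\eta_tt)^2$, is at most
$$\frac{\Phi_t}{1-\delta}+8(k+1)\epsilon_t+\frac{16\eta_t}{1-\delta}\le(1-\delta)^3.$$
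So the third term is at most $e^{-L_t/(1-\delta)}=o(\epsilon_t)$. The total is $(1-\delta+o(1))\epsilon_t$, which is eventually at most $\epsilon_t$.

For the second part, the claim is immediate if $q_t=1/k$ or $3q_t\ge1$. Otherwise $tq_t^3=\log(et)$. Apply Lemma 3 with $\eta=3q_t<1$ and $\delta=1/2$. The denominator is at most $4t/q_t$. Each exponential term is therefore at most $(et)^{-9/16}\le q_t$. ∎

*Proof of Proposition 4.* Let $\gamma=c(\log T/T)^{1/3}$.

Suppose $c^3>m/6$, and take $q_t=(1-\delta)\gamma$ for $t\ge1$. Lemma 3 with $\eta t=\gamma T$ bounds the probability of a dominated action, uniformly over $t\le T$, by
$$(1-\delta)\gamma+o(\gamma)+T^{-2(1-\delta)^3c^3/m+o(1)}.$$
This is at most $\gamma$ when $\delta$ is small and $T$ is large.

Conversely, suppose $\gamma$ is achievable for arbitrarily large $T$. Then (H) and (3) hold with $h=\lceil T/\log T\rceil$, $n=T-2h$ and $\beta_s=\eta=\epsilon=\gamma$. Here $S\sim T/\gamma$, $D\sim\gamma T$ and $\bar\theta\to0$, so $J\sim(4c^3/m)\log T$. By (5), $J\ge(2/3-o(1))\log T$. Hence $c^3\ge m/6$. ∎

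### A.3 Mean-based rate of the greedy algorithm

*Proof of Proposition 2.* Fix an environment and a large time $t\in[2^j,2^{j+1})$. Define $g_s(a)$ like $\hat g_s(a)$, with $\sigma_s$ in place of $\hat\sigma_s$. Let $a$ satisfy $g_t(a)>1$, and let $a'$ maximize $\sigma_t$. Put
$$\ell=\log t,\qquad D=\gamma_tt,\qquad V=mS_t/4,\qquad z=z_t=D/\sqrt V,\qquad W_s=e_s(a)-e_s(a').$$
All estimates below are uniform in the environment and in $a$. Since $2^{-2/3}>0.62$ and $2^{-4/3}>0.39$, we have for large $t$
$$0.62D\le\gamma_ss\le D\quad(t/2\le s\le t),\qquad S_{\lfloor t/2\rfloor}\ge0.39S_t.\tag{15}$$
Call a probability *negligible* if it is $o(\gamma_t/\ell)$.

**Step 1: Variances.** Let $\omega_s(d)$ be $0$ if $d$ is the leader at time $s$, $1/2$ if it is boosted, and $1$ otherwise. Set $\omega_s=0$ during the initial phase, which contributes $O(1)$ to the variances below.

After that phase, $1/p_{s+1}(d)$ exceeds $\omega_s(d)/\gamma_s$ by at most

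- $2$, if $d$ is the leader;
- $2/(\gamma_s(\log s)^\zeta)$, if $d$ is throttled;
- $2/(\gamma_s\log s)$, in all other cases.

An action is throttled at most $B_i$ times in block $i$. So the total excess in that block is $O(2^i/(i\gamma_{2^i}))$. These bounds grow geometrically, and their sum over $i\le j$ is $O(V/\ell)$.

Let $N$ be a martingale with increments as in (14), where $|\lambda_s(d)|\le1$. On every path,
$$\langle N\rangle_t\le\sum_{s=1}^{t-1}\frac1{4\gamma_s}\sum_d\omega_s(d)\lambda_s(d)^2+C_0V/\ell,\tag{16}$$
for a constant $C_0$. As $\omega_s(a)+\omega_s(a')\le m$, this gives $\langle W\rangle_t\le V(1+C_0/\ell)$.

The increments of $N$ are $O(1/\gamma_t)$, and $D/\gamma_t=t=O(V/\ell)$. Thus (12) yields, uniformly for $\xi,y$ in a compact subset of $(0,\infty)$,
$$\mathbb P\big(\exists s\le t:\ N_s\ge\xi D,\ \langle N\rangle_s\le(y+C_0/\ell)V\big)=O\big(e^{-\xi^2z^2/(2y)}\big).\tag{17}$$
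By (2), this is negligible whenever $\xi^2/y$ is a constant larger than one.

**Step 2: Reduction to mistakes.** Let $A$ be the event that $a$ is the leader at time $t$. On $A$, we have $W_t\ge g_t(a)D>D$.

Let $E$ be the event that $|e_s(d)|\le0.003D$ for all $s\le t$ and all $d$. By (16) and (17), $\mathbb P(E^c)=o(1/\ell)$. On $E$, (15) gives
$$|\hat g_s(a)-g_s(a)|<0.01\qquad(t/2\le s\le t).$$
So on $E$, action $a$ is neither the leader nor boosted at time $t$. Outside $A$, its probability is at most $2\gamma_t$. Therefore
$$\mathbb P(a_{t+1}=a)\le\gamma_t(1-1/\ell)+\mathbb P(A)+o(\gamma_t/\ell).\tag{18}$$
If $a$ is throttled at time $t$ everywhere on $E$, the factor $1-1/\ell$ improves to $1-\ell^{-\zeta}$.

If $g_t(a)>1.01$, then $\mathbb P(A)$ is negligible by (17), and (18) proves the claim. Assume from now on that $g_t(a)\le1.01$. Define the deterministic set
$$U=\{s\in[2^j,t):\ |g_s(a)-1|\le0.03\}.$$

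**Step 3: The case $|U|<B_j$.** On $E$, action $a$ has spent tokens of the current block only at times in $U$, so it has one left. Also $0.99\le\hat g_t(a)\le1.02$. Hence $a$ is throttled at time $t$.

Apply (13) to $W/\sqrt{V(1+C_0/\ell)}$, with $\kappa=O(t^{-1/3})$ and $y^2=z^2/(1+C_0/\ell)=z^2+O(1)$. Using $Q(y)\le e^{-y^2/2}/y$ and (2), we get
$$\mathbb P(A)=O(e^{-z^2/2}/z)=O(\gamma_t\ell^{-2\zeta}).$$
The improved form of (18) is therefore at most $\gamma_t$ for large $t$.

**Step 4: The case $|U|\ge B_j$.** By (18), it suffices to show that $\mathbb P(W_t\ge D)$ is negligible. We cover this event by three parts.

*(i) Some $s\in U$ has $\hat g_s(a)\ge0.98$.* The leader $d\ne a$ at that time satisfies
$$e_s(a)-e_s(d)\le(1.03-0.98)\gamma_ss\le0.05D.$$
For each fixed $d\ne a$, let $\tau$ be the first $s\in U$ with $e_s(a)-e_s(d)\le0.05D$, or $\tau=t$ if there is none. Define the martingale
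$$N_s=W_s-\tfrac12\big(e_{s\wedge\tau}(a)-e_{s\wedge\tau}(d)\big).$$
On part (i) of the event, $N_t\ge0.975D$ for some $d$.

Before time $\tau$, the squared coefficients of $N$ sum to $1/2$ if $d=a'$. They sum to $3/2$ if $d\ne a'$, in which case $m=2$. Either sum is at most $3m/4$. Since $\tau>t/2$, (15) and (16) give
$$\langle N\rangle_t\le(1-0.39/4+C_0/\ell)V.$$
As $0.975^2>1-0.39/4$, this part is negligible by (17) and a union bound over $d$.

*(ii) We have $k=2$, and some $s\in U$ has $\hat g_s(a')\ge0.98$.* Then $W_s\ge(0.98+0.97)\gamma_ss\ge1.2D$. This is negligible by (17).

*(iii) Neither (i) nor (ii) occurs.* At every $s\in U$, action $a$ is the leader or is boosted. For $k=2$, the same holds for $a'$. Hence $\omega_s(a)+\omega_s(a')\le m-1/2$ on $U$. Since $|U|\ge B_j$, (16) gives
$$\langle W\rangle_t\le(1-c\,\ell^{\zeta-1}+C_0/\ell)V$$
for a constant $c>0$. By (17), this part has probability $O(e^{-z^2/2-c'\ell^\zeta})$ for a constant $c'>0$. This is negligible, because $e^{-z^2/2}=\gamma_t\ell^{O(1)}$. ∎

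### A.4 Regret bound for centered Exp3

*Proof of (11).* The function $\Psi(q,y)=q^{-1}\log\big(\frac1k\sum_de^{qy(d)}\big)$ is nondecreasing in $q>0$. We have $|q_{t-1}\hat x_t(d)|\le1/2$, and $e^y\le1+y+y^2$ on that range. Thus
$$\Psi(q_t,\hat\sigma_t)-\Psi(q_{t-1},\hat\sigma_{t-1})\le\langle w_{t-1},\hat x_t\rangle+q_{t-1}\sum_dw_{t-1}(d)\hat x_t(d)^2.$$
The last sum has conditional expectation at most $\frac14\sum_dw_{t-1}(d)/p_t(d)$. This is at most $k/4$, by concavity of $w\mapsto w/(q+(1-kq)w)$.

Sum over $t\le T$, use $\Psi(q_T,\hat\sigma_T)\ge\hat\sigma_T(a)-\log k/q_T$, and take expectations. The centering cancels, which leaves
$$\sigma_T(a)-\mathbb E\sum_{t\le T}\langle w_{t-1},x_t\rangle\le\frac{\log k}{q_T}+\frac k4\sum_{t=0}^{T-1}q_t.$$
Finally, $\langle w_{t-1}-p_t,x_t\rangle\le kq_{t-1}$, which gives (11). ∎
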